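# A Complexity Dichotomy for the Exact Bootstrap and Permutation Distributions of Wins and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Verbeeck showed that the means and variances of the wins and losses in a hierarchical trial can be found exactly, without resampling. We determine when the same is true of the whole distribution. Consider any rule that compares two patients through finitely many labels and the order of a fixed number of measurements. The permutation and bootstrap distributions are each either computable in polynomial time or #P-hard, and a finite test on the rule decides which. The bootstrap is tractable when the winner of a pair can be read from a dictionary ordering of the patients. The permutation distribution is tractable when such an ordering shows which pairs have a winner. In all other cases the distribution of the win ratio alone is #P-hard. We also classify the standard hierarchies with thresholds. For Pocock's hierarchy of death and hospitalization, the exact permutation test of the win ratio takes polynomial time, while the exact bootstrap is #P-hard.

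MATHEMATICS SUBJECT CLASSIFICATIONS: 62G09, 62N99, 68Q17

## 1 Background

The methods of Gehan (1965), Finkelstein and Schoenfeld (1999), Buyse (2010) and Pocock et al. (2012) compare each treatment patient with each control patient and count wins. Anderson and Verbeeck (2019, 2023) viewed the comparisons as a directed graph. They obtained the exact permutation and bootstrap means and variances of the wins in $O(N^2)$ time. For the full distributions, their 2019 paper offers only enumeration, which takes exponential time.

Some related results are known. The permutation distribution of the win difference is that of a linear statistic, so the method of Pagano and Tritchler (1983) computes it for every rule. The win ratio is not linear, and under the bootstrap neither is the difference. Bertsimas and Sturt (2020) proved that the exact bootstrap of a sample mean is #P-hard, but that problem becomes easy when the data are small integers such as ranks. Hardness for arbitrary graphs would not settle the question either, because a trial protocol fixes one rule, and one rule produces very special graphs.

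Theorems 1 and 2 classify all rank-based rules. Section 6 applies the classification and extends it to hierarchies with thresholds. Some consequences for the joint distribution of wins and losses are shown below. The hard entries are hard for the win ratio alone.

| Rule | Permutation | Bootstrap |
|---|---|---|
| One right-censored time | polynomial | polynomial |
| Death, then first hospitalization, with common follow-up | polynomial | #P-hard |
| A right-censored time, then a numerical measure | polynomial | #P-hard |
| Two separately censored times | #P-hard | #P-hard |
| One interval-censored time | #P-hard | #P-hard |
| One unbounded numerical measure with a threshold | #P-hard | #P-hard |

Several ingredients have precedents.

- Our rank rules correspond to the order-defined graph classes of Jiang et al. (2020).
- Our algorithms are recursions of the kind used for graphs of bounded clique-width, as in Kotek and Makowsky (2016).
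- Our *crossings* are named after, and closely resemble, the patterns that Dreier, Mählmann and Toruńczyk (2024) use to characterize monadically dependent graph classes.
- Liu and Meng (2026) hid circuits in layered ordered graphs to prove that counting their perfect matchings is hard. Our *ladder* argument has a similar spirit, but uses the transfer operators of Temperley and Lieb (1971).
- Reduction by interpolation goes back to Valiant (1979).

### 1.1 Notation

A trial has $m$ treatment patients and $n$ control patients, and $N=m+n$. A *rule* is a skew function $u(x,y)\in\{-1,0,1\}$ of two outcomes, equal to $1$ when $x$ wins. The numbers of treatment and control wins are $W_T$ and $W_C$. The win ratio is $R=W_T/W_C\in[0,\infty]$, with any fixed convention for $0/0$.

The permutation distribution gives equal weight to the $\binom Nm$ trial arm assignments. The bootstrap distribution gives equal weight to the $m^mn^n$ samples drawn with replacement within arms.

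The rule is fixed, and the input is a trial with rational measurements. To *compute* a distribution is to list its values and their exact probabilities. There are at most $(mn+1)^2$ values, so this is polynomially equivalent to evaluating the distribution function at a given point. Hardness is under polynomial-time Turing reductions. A polynomial algorithm for a #P-hard problem would imply P = NP.

We identify $\{-1,0,1\}$ with the field $\mathbb F_3$ and put $\omega=e^{2\pi i/3}$. Linear systems are solved exactly over $\mathbb Q(\omega)$.

## 2 Rank rules

An *outcome* $x$ consists of a label from a fixed finite set and $d$ real coordinates. The label records such things as censoring, missingness and categorical measures. The *type* of $x$ is its label together with the signs of all $x_i-x_j$. The set $\Omega$ of possible outcomes is a union of types.

A *rank kernel* is a function $f(x,y)$ that depends only on the two types and the signs of all $x_i-y_j$. A *rank rule* is a rule that is a rank kernel. It need not be transitive or have the form of a hierarchy. If $u$ is a rank rule, then $|u|$ is a symmetric rank kernel, which records whether a pair has a winner.

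Choose an ordering of the $d$ coordinates for each type. The *key* of $x$ is its list of coordinates in the chosen order. The *depth* of a pair is the number of leading positions in which the two keys agree.

**Definition.** A rank kernel $f$ is *lexicographic* if, for some choice of keys, $f(x,y)$ is determined by the two types, the depth of the pair, and which key comes first in dictionary order.

There are finitely many choices of keys and finitely many order patterns of a pair. The property can therefore be decided by a finite check. Every rank kernel with $d=1$, including Gehan's, is lexicographic.

**Lemma 1.** *Let $f$ be lexicographic, and sort the outcomes $x^1,\dots,x^N$ by key. At each step $i$, the patients $j<i$ fall into a bounded number of classes such that $f(x^j,x^i)$ depends on $j$ only through its class. That class also determines the class of $j$ at step $i+1$.*

*Proof.* Classify $j$ by its type and the depth of $(j,i)$. In a sorted list, the depth of $(j,i+1)$ is the minimum of the depths of $(j,i)$ and $(i,i+1)$. ∎

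## 3 Wins and losses modulo 3

### 3.1 Two graphical patterns

Let $f$ be a symmetric or skew function with values in $\mathbb F_3$.

**Crossings.** Consider finitely many *families* of outcomes $v(a,b)$, for $0<a,b<1$. Each has a fixed label, and coordinates that are rational affine functions of $(a,b)$. Suppose that any two families, possibly equal, satisfy
$$f\big(v(a,b),w(a',b')\big)=f_{vw}\big(\operatorname{sgn}(a-a'),\operatorname{sgn}(b-b')\big).$$

- Families $v,w$ are *linked* if $f_{vw}$ is not constant.
- A family $v$ is *$a$-sensitive* if $f_{vw}(\cdot,\beta)$ is not constant for some $w$ and some $\beta\ne0$.
- It is *$b$-sensitive* if $f_{vw}(\alpha,\cdot)$ is not constant for some $w$ and some $\alpha\ne0$.

The families form a *crossing* if a path of linked families joins an $a$-sensitive family to a $b$-sensitive one. The path may consist of one family.

**Ladders.** A symmetric $f$ *has ladders* if, given $k$ and $t$, we can construct in polynomial time outcomes $v_{l,s}$, with $1\le l\le k$ and $1\le s\le t$, such that
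$$f(v_{l,s},v_{l',s'})=K_{ll'}+c_l\,\mathbf 1[l'=l+1,\ s<s']\qquad(l\le l',\ s\ne s'),\tag{1}$$
with every $c_l\neq0$. The constants $K_{ll'}$ are unrestricted. We call $l$ the *layer*.

**Lemma 2.** *A symmetric or skew rank kernel with values in $\mathbb F_3$ is lexicographic or has a crossing.*

The proof is in Appendix A.

### 3.2 Analysis using the patterns

Let $\delta$ be the indicator of $0\in\mathbb F_3$. A *weight* is a function $\psi(\xi)\omega^{c\xi+e\xi^2}$, where $c,e\in\mathbb F_3$ and $\psi$ is one of $1$, $\delta$, $1-\delta$, $3\delta-1$. There are at most 36 weights.

For symmetric $f$, the problem $Z(f)$ takes outcomes $v_1,\dots,v_t$ and weights $\varphi_1,\dots,\varphi_t$, and asks for
$$Z=\sum_{\xi\in\mathbb F_3^t}\omega^{Q(\xi)}\prod_i\varphi_i(\xi_i),\qquad Q(\xi)=\sum_{i<j}f(v_i,v_j)\xi_i\xi_j .$$

**Lemma 3.** *If a symmetric $f$ has ladders or a crossing, then $Z(f)$ is #P-hard.*

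The proof is in Appendix B.

To connect $Z$ with a trial, we replace each weight by a number of identical patients. Number the weights from $0$. If $\varphi_i$ has number $g$, put $w_i=3(t+1)^g$. Write
$$\omega^{Q(\xi)}=\sum_{\eta\in\mathbb F_3^t}\gamma(\eta)\,\omega^{\eta\cdot\xi}.$$
Define $e(\eta)=(e_0,e_1,e_2)$ by $e_c=\sum_{i:\eta_i=c}w_i$. Then
$$Z=\sum_\eta\gamma(\eta)\prod_i\Big(\sum_{x\in\mathbb F_3}\varphi_i(x)\omega^{\eta_ix}\Big).$$
The digits of $e_c/3$ in base $t+1$ count, for each weight, the indices with $\eta_i=c$. So the product can be computed from $e(\eta)$. To find $Z$, it suffices to find the polynomially many numbers
$$\Gamma(e)=\sum_{\eta:\,e(\eta)=e}\gamma(\eta).\tag{2}$$

## 4 Wins under the permutation distribution

**Theorem 1.** *Let $u$ be a rank rule. If $|u|$ is lexicographic, the permutation distribution of $(W_T,W_C)$ can be computed in polynomial time. Otherwise, computing the permutation distribution of $R$ is #P-hard.*

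*Proof.*

### 4.1 The tractable case

Let $D_i$ indicate treatment and put $U_i=\sum_ju(x^i,x^j)$. Then
$$W_T-W_C=\sum_iD_iU_i,\qquad W_T+W_C=\sum_{j<i}|u(x^j,x^i)|\,\mathbf 1[D_j\ne D_i].\tag{3}$$
Assign the patients in the order of Lemma 1. The state of a partial assignment consists of the two partial sums in (3) and the number of patients in each class and arm. There are polynomially many states. By Lemma 1, the state and the next $D_i$ determine the next state. We count the partial assignments reaching each state, and at the end retain those with $m$ treatment patients.

### 4.2 The hard case

The following lemma is proved in Appendix C.

**Lemma 4.** *Let $u\not\equiv0$ be a rule computable in polynomial time. With an oracle for the permutation distribution of $R$, we can compute in polynomial time the sum of $\omega^{-W_T}$ over all ways of treating exactly $k$ of a given list of patients.*

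Take an instance of $Z(|u|)$, and list $w_i$ patients with outcome $v_i$. If $\xi_i$ of these are treated, then
$$W_T=\sum_{u(v_i,v_j)=1}\xi_i(w_j-\xi_j)\equiv-Q(\xi)\pmod 3 .$$
Multiply the sum in Lemma 4 by $3^k$ and add over $k$. The result is
$$\sum_\eta\gamma(\eta)\prod_i(1+3\omega^{\eta_i})^{w_i}=\sum_e\Gamma(e)\theta_e,\qquad \theta_e=4^{e_0}(1+3\omega)^{e_1}(1+3\omega^2)^{e_2}.$$
The numbers $1+3\omega$ and $1+3\omega^2$ are nonassociate primes of norm 7 in $\mathbb Z[\omega]$. Hence the $\theta_e$ are distinct and nonzero.

Replacing every $w_i$ by $jw_i$ gives $\sum_e\Gamma(e)\theta_e^j$. Taking $j=1,2,\dots$ produces a nonsingular Vandermonde system for (2). Thus $Z(|u|)$ reduces to the distribution of $R$. If $|u|$ is not lexicographic, $Z(|u|)$ is #P-hard by Lemmas 2 and 3. ∎

## 5 Wins under the two-sample bootstrap

**Theorem 2.** *Let $u$ be a rank rule. If $u$ is lexicographic, the bootstrap distribution of $(W_T,W_C)$ can be computed in polynomial time. Otherwise, the bootstrap distributions of $W_T-W_C$ and of $R$ are each #P-hard to compute.*

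*Proof.*

### 5.1 The tractable case

In the order of Lemma 1, choose the number $\xi_i$ of times that patient $i$ is drawn. The state consists of the wins of each arm so far and the number of draws in each class and arm. Discard states with more than $m$ treatment draws or $n$ control draws. Polynomially many states remain, and the state and $\xi_i$ determine the next state.

Give this transition the factor $1/\xi_i!$, and accumulate the products of these factors at each state. Retain the final states with exactly $m$ and $n$ draws. Multiplication by $m!\,n!/(m^mn^n)$ gives their probabilities.

### 5.2 The hard case

The following lemma is proved in Appendix D.

**Lemma 5.** *Let $u\not\equiv0$ be a rule. Suppose we have an oracle for the bootstrap distribution of either $W_T-W_C$ or $R$. Given a trial and integers $k,l\ge0$, we can compute the sum of $\omega^{W_T-W_C}$ over all sequences of $k$ treatment draws and $l$ control draws, in time polynomial in $k$, $l$ and the size of the trial.*

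Mark each outcome with an arm, and define a symmetric function by
$$\tilde u\big((x,T),(y,C)\big)=\tilde u\big((y,C),(x,T)\big)=u(x,y),$$
with $\tilde u=0$ within arms. A crossing for $u$ gives one for $\tilde u$: take every family in both arms, and alternate arms along the path. So if $u$ is not lexicographic, $Z(\tilde u)$ is #P-hard by Lemmas 2 and 3.

Given an instance of $Z(\tilde u)$, put $w_i$ patients with outcome $v_i$ in its marked arm. If they are drawn $\xi_i$ times in all, then $W_T-W_C\equiv Q(\xi)\pmod3$. The sum in Lemma 5 therefore equals
$$\sum_{e,e'}\Gamma(e,e')\,(e_0+e_1\omega+e_2\omega^2)^k\,(e'_0+e'_1\omega+e'_2\omega^2)^l .$$
Here $\Gamma(e,e')$ refines (2) by recording the triple separately in each arm.

The total $e_0+e_1+e_2$ is fixed, so $e_0+e_1\omega+e_2\omega^2$ determines $e$. The same holds for $e'$. Varying $k$ and $l$ from $0$ gives a tensor product of two nonsingular Vandermonde systems. We recover every $\Gamma(e,e')$, and hence $Z$. ∎

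The reductions in Sections 4.2 and 5.2 do not require a rank rule. They apply to any rule computable in polynomial time for which $Z(|u|)$, or $Z(\tilde u)$, is hard.

## 6 The win ratio in common hierarchies

In this section, *tractable* and *hard* refer to the two alternatives in Theorems 1 and 2.

### 6.1 Separately recorded measures

In a hierarchy, the first measure with a nonzero score decides the pair. We allow every combination of values of the measures, and four kinds of measure.

- A *categorical* measure has finitely many values and any skew scoring.
- A *complete* measure is a real number, and the larger value wins.
- An *incomplete* measure is either a real number that may be missing, in which case the score is zero, or a right-censored time with Gehan's score.
- A *threshold* measure is an unbounded real number, and the winner must lead by more than a fixed rational $\tau>0$.

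**Theorem 3.** *If a hierarchy contains a threshold measure, both distributions are hard. If it does not, the following hold.*

1. *The permutation distribution is tractable when at most one measure is incomplete, and hard otherwise.*
2. *The bootstrap is hard when an incomplete measure comes anywhere before a complete or incomplete measure, and tractable otherwise.*

*Proof.* For the tractable cases, let the key list the complete measures in priority order, followed by the incomplete measure if there is one. A pair has no winner exactly when all scores vanish, so $|u|$ is lexicographic. If the key follows the priority order throughout, then $u$ is lexicographic too.

For the hard cases, give all patients the same value of each measure not mentioned.

- **A threshold measure.** Put $v_{l,s}=\tau(l+s/(t+1))$. Pairs within a layer are tied, and layers at least two apart always have a winner. Also $v_{l+1,s'}$ beats $v_{l,s}$ exactly when $s<s'$. Thus $|u|$ has ladders. Marking layers with alternate arms gives ladders for $\tilde u$.
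- **Two incomplete measures.** Let $*$ denote a missing value, or censoring before all the times used. Take the families $(a,b)$, $(a,*)$ and $(*,b)$. The first is both $a$-sensitive and $b$-sensitive for $|u|$.
- **An incomplete measure before a complete or incomplete one.** Take the families $(a,b)$ and $(*,b)$. For $u$, the first is $a$-sensitive against itself and $b$-sensitive against the second.

Lemma 3 and the two reductions finish the proof. ∎

The unbounded range matters. For a single threshold measure with a fixed bounded range, take $\lfloor x/\tau\rfloor$ as the label and the fractional part of $x/\tau$ as the coordinate. This is a rank rule with $d=1$, so both distributions are tractable.

### 6.2 Pocock's hierarchy

Each patient is followed until a time $c$, at which they die or are censored. Let $e\le c$ be the time of first hospitalization, with $e=c$ if there is none. The rule applies Gehan's score to death and then to hospitalization.

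**Theorem 4.** *For Pocock's hierarchy the permutation distribution is tractable, and $O(N^6)$ arithmetic operations suffice when the times $e$ are distinct. The bootstrap is hard.*

*Proof.* Use the key $(e,c)$. If $e_x<e_y$, the pair has a winner exactly when $x$ was hospitalized or died. If $e_x=e_y$, both scores are determined by the labels and the sign of $c_x-c_y$. Hence $|u|$ is lexicographic.

With distinct times $e$, each patient who had an event contributes to $W_T+W_C$ the number of later patients in the opposite arm. The state need hold only the number treated so far, the sum of these contributions, and the partial sum of $D_iU_i$. There are $O(N^5)$ states and $N$ steps.

For the bootstrap, take three families:

- $v$ is hospitalized at $1+a$ and censored at $2+b$;
- $w$ is censored at $1+a$, with no event;
- $w'$ dies at $2+b$, with no hospitalization.

Then $u_{vw}(\alpha,\beta)$ is $-1$ for $\alpha<0$ and $0$ for $\alpha>0$. Also $u_{vw'}(\alpha,\beta)=\beta$ for $\beta\ne0$. So the families form a crossing. ∎

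### 6.3 Interval censoring

Suppose an event is known only to lie in an interval, and a patient wins when that interval lies wholly after the other patient's. Take the families $[1+a,2+b]$, $[0,1+a]$ and $[2+b,4]$. The first is $a$-sensitive and $b$-sensitive, for both $u$ and $|u|$. Both distributions are therefore hard, although the rule has one measure and is transitive.

## 7 Discussion

The formulas of Anderson and Verbeeck hold for every rule. Theorems 1 and 2 show that, unless #P-hard problems have polynomial algorithms, there is no equally general efficient method for the distributions. They also identify all rank rules for which one exists.

Significance tests for the win ratio and the win difference are often treated as interchangeable. Their exact permutation distributions differ in complexity whenever $|u|$ is not lexicographic. Under the bootstrap, the two statistics are always tractable or hard together.

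The hardness results concern exact computation of a distribution in the worst case. The trials in the reductions are large and contain many repeated outcomes. Nothing here prevents Monte Carlo approximation. The exponent in the tractable cases depends on the rule, and we have not optimized it. Rules with unbounded thresholds are classified here only when they have the form of Section 6.1.

## 8 A small example

Five patients are compared by Pocock's hierarchy. They are listed by increasing $e$.

| Patient | Hospitalized | End of follow-up | $U_i$ |
|---|---|---|---|
| 1 | at 1 | censored at 9 | 0 |
| 2 | no | censored at 2 | 1 |
| 3 | at 3 | died at 6 | −1 |
| 4 | no | censored at 4 | 2 |
| 5 | no | died at 5 | −2 |

The pairs with a winner are those joining patient 1 or patient 3 to a later patient. For $m=2$, the recursion gives
$$\sum_D s^{W_T}t^{W_C}=s^3+s^3t+2s^2t+2s^2t^2+s^2t^3+st^2+st^3+t^3 .$$
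Both means are $9/5$, in agreement with the Anderson–Verbeeck formula for a graph with six edges. If patients 1 and 4 are treated, then $R=3$, and the exact one-sided $p$-value is $2/10$.

## Appendices

- Appendix A finds a crossing in every kernel that is not lexicographic.
- Appendix B proves hardness for ladders and crossings.
- Appendices C and D supply the details for the permutation and bootstrap models.

## A Detailed analysis of rank kernels

We prove Lemma 2. The *values* of an outcome are the numbers occurring among its coordinates. Applying one increasing bijection of $\mathbb R$ to two outcomes does not change $f$.

### A.1 Critical pairs

Let $S$ be the set of values shared by $x$ and $y$. For $z\in\{-1,0,1\}^S$, form $y^z$ by replacing each value $s\in S$ of $y$ with $s+\varepsilon z_s$, where $\varepsilon>0$ is small. The *local function* of the pair is $F(z)=f(x,y^z)$.

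Call the pair *critical* if $S$ is nonempty and $F$ is not a sum of functions that each omit a variable. This property is symmetric in $x$ and $y$.

We claim:

> (A1) If $F$ depends on $z_s$, then some pair $(x,y^z)$ is critical and shares $s$.

Expand $F$ in the product basis built from $1$, $\mathbf 1[z_s=0]$ and $\mathbf 1[z_s=-1]$. Write $F=\sum_{J\subseteq S}F_J$, where $F_J$ collects the terms involving exactly the variables in $J$. Some $F_J$ with $s\in J$ is nonzero. Take $z=0$ on $J$ and $z=1$ elsewhere. The pair $(x,y^z)$ has shared set $J$ and local function $\sum_{J'\subseteq J}F_{J'}$. It is critical because $F_J\ne0$. This proves (A1).

Let $\mathcal C(x)$ consist of the sets $P$ for which there is a sequence $x=x^0,x^1,\dots,x^r$, with $r\ge1$, such that:

- every consecutive pair is critical and shares all of $P$;
- the last pair shares exactly $P$.

This construction commutes with increasing bijections. We distinguish two cases.

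### A.2 Every $\mathcal C(x)$ is a chain under inclusion

Order the values of $x$ by the smallest member of $\mathcal C(x)$ containing them. Put values in no member last, and break ties numerically. List the first coordinate holding each value, in this order, and then append the unused coordinates. This ordering of coordinates depends only on the type, so it defines keys.

Suppose $(x,y)$ is critical with shared set $S$. Then $S$ belongs to both $\mathcal C(x)$ and $\mathcal C(y)$. These chains have the same members contained in $S$, since a sequence from either outcome can be prefixed by the other. Therefore both keys begin with the elements of $S$, in the same order.

Now let $(x,y)$ be any pair. The outcome $y^z$ in (A1) has the same type as $y$, and agrees with $y$ on the values that it still shares with $x$. Consequently:

> (A2) The local function depends on $z_s$ only if $s$ occurs in the common leading part of the two keys.

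Fix two types, a depth, and the dictionary order of the keys. The pairs with these data form a convex set, since they are described by linear equations and strict inequalities. Let $(x,y)$ belong to this set. Every nearby member has the order pattern of some $(x,y^z)$, with $z=0$ on the common leading part. By (A2), $f$ has the same value there. Thus $f$ is locally constant on a convex set, and hence constant. So $f$ is lexicographic.

### A.3 Some $\mathcal C(x)$ is not a chain

Say that a pair *tests* a shared value $p$ if its local function varies with $z_p$ when all other variables are zero. We claim:

> (A3) Let $P\in\mathcal C(x)$, let $p\in P$, and let $q\notin P$ be a value of $x$. There is a sequence of outcomes starting at $x$ in which every consecutive pair tests $p$ and the last outcome does not have the value $q$.

Use induction on the length $r$ of a sequence witnessing $P$. The local function of the critical pair $(x,x^1)$ depends on $z_p$. Hence $(x,y)$ tests $p$ for some $y=(x^1)^z$ with $z_p=0$. If $q$ is not a value of $y$, we are done.

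Otherwise $q$ is shared by $x$ and $x^1$ and was not moved. Since $q\notin P$, we have $r>1$. Write $y=g(x^1)$, where $g$ is an increasing bijection fixing $p$ and $q$. Then $g(P)\in\mathcal C(y)$ has a witness of length $r-1$, contains $p$, and omits $q$. Apply the induction hypothesis to $y$ and prefix $x$. This proves (A3).

Choose incomparable $P,P'\in\mathcal C(x)$, with $p\in P\setminus P'$ and $q\in P'\setminus P$. By (A3) there are two sequences from $x$. One tests $p$ and ends without $q$. The other tests $q$ and ends without $p$. After an increasing bijection, all their values are rational.

Turn every outcome in these sequences into a family by replacing $p$ with $p+\varepsilon a$ and $q$ with $q+\varepsilon b$, for a small rational $\varepsilon$. The order pattern of two members then depends only on their families and the signs of $a-a'$ and $b-b'$. Consecutive families are linked.

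For the last pair $v,w$ of the first sequence, $f_{vw}(\cdot,0)$ is nonconstant. Its second argument is irrelevant, because $w$ lacks $q$. So $v$ is $a$-sensitive. Likewise the second sequence contains a $b$-sensitive family. The sequences meet at $x$, and so give a crossing. ∎

## B Detailed analysis of ladders and crossings

We prove Lemma 3, using three published results.

- Counting proper 3-colorings of planar graphs is #P-hard (Vertigan 2005).
- Counting nowhere-zero $\mathbb F_3$-flows of graphs is #P-hard (Jaeger, Vertigan and Welsh 1990). Subdividing edges preserves the count, so we may assume the graph is simple and bipartite.
- A simple planar graph can be drawn in polynomial time on a grid of polynomial size, with vertices as disjoint horizontal segments and edges as vertical segments that meet other segments only at their two end vertices (Tamassia and Tollis 1986).

All coefficients of quadratic forms, including $1/2$, are in $\mathbb F_3$.

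### B.1 Ladders

Draw a planar graph $G$ as above on an $h\times h$ grid. Mark one grid edge of each vertical segment "unequal", and every other grid edge in the drawing "equal". Leave the rest "free". The number of 3-colorings of the grid obeying the marks is a known power of 3 times the number of proper 3-colorings of $G$.

Use a ladder with $k=2h-1$ layers. Choose outcomes $v_{l(s),s}$ and functions $\psi_s$, for $s=1,\dots,t$, as specified below. Here $t=2h^2$: there will be one outcome for each grid edge and $2h$ more. Let $M_l$ be the sum of the variables in layer $l$. By (1),
$$Q(\xi)=q(M)-\tfrac12\sum_sK_{l(s)l(s)}\xi_s^2+Q_0(\xi),\qquad Q_0(\xi)=\sum_{\substack{s<s'\\ l(s')=l(s)+1}}c_{l(s)}\xi_s\xi_{s'},$$
where $q$ is a known homogeneous quadratic form. Choose the weights $\psi_s(\xi)\omega^{K_{l(s)l(s)}\xi^2/2}$. Then
$$Z=\sum_M\omega^{q(M)}B(M),\qquad B(M)=\sum_{\xi\text{ with totals }M}\omega^{Q_0(\xi)}\prod_s\psi_s(\xi_s).\tag{B1}$$

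Consider operators on functions of a row coloring $\sigma\in\mathbb F_3^h$. Let $X_{2i-1}$ shift $\sigma_i$ by one, and let $X_{2i}$ multiply by $\omega^{\sigma_i-\sigma_{i+1}}$. Each has order 3. Nonconsecutive operators commute, and consecutive ones commute up to $\omega^{\pm1}$. By successively replacing operators with their inverses where necessary, we arrange that
$$X_{l+1}X_l=\omega^{c_l}X_lX_{l+1}.$$

Put $G_s=\sum_\xi\psi_s(\xi)X_{l(s)}^\xi$. Expanding and sorting the factors gives
$$G_t\cdots G_1=\sum_MB(M)\,X_1^{M_1}\cdots X_k^{M_k}.\tag{B2}$$
The monomials are linearly independent. Different shifts have disjoint matrix supports, and monomials with the same shift involve different characters.

Let $J$ be the $3\times3$ matrix of ones. The following factors implement the marks.

| Mark | Vertical edge in column $i$ (layer $2i-1$) | Horizontal edge from column $i$ to $i+1$ (layer $2i$) |
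|---|---|---|
| free | $\psi=1$ gives $J$ | $\psi=\delta$ gives $1$ |
| equal | $\psi=\delta$ gives $I$ | $\psi=1$ gives $3\cdot\mathbf 1[\sigma_i=\sigma_{i+1}]$ |
| unequal | $\psi=1-\delta$ gives $J-I$ | $\psi=3\delta-1$ gives $3\cdot\mathbf 1[\sigma_i\ne\sigma_{i+1}]$ |

List these factors row by row, with the horizontal edges of a row followed by the vertical edges to the next row. Let $\chi$ be the sum of the entries of their product. It is a known power of 3 times the number of proper 3-colorings of $G$.

Add a factor $J$ in every column at both the beginning and the end. The whole product is then $\chi J^{\otimes h}$. Now $J^{\otimes h}$ is the sum of the monomials whose exponents vanish on all even layers. By (B2), $B(M)=\chi$ for these $M$, and $B(M)=0$ otherwise. So (B1) becomes
$$Z=\chi\sum_{M:\ M_2=M_4=\dots=0}\omega^{q(M)}.$$
Diagonalizing the restricted form writes the last sum as a product of factors $3$ and $\pm\sqrt{-3}$. It is therefore nonzero and computable in polynomial time. Thus $Z$ determines $\chi$.

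### B.2 Crossings

Only the order of the parameters matters, so we use arbitrary rational parameters and rescale them into $(0,1)$. Symmetry gives $f_{vv}(\alpha,\beta)=f_{vv}(-\alpha,-\beta)$.

**Case 1: some family has $f_{vv}(1,1)\ne f_{vv}(1,-1)$.** Put
$$v_{l,s}=v\Big(\lceil l/2\rceil+\frac{s}{t+1},\ \lfloor l/2\rfloor+\frac{s}{t+1}\Big).$$
Consider two points with $s\neq s'$. Their two parameters are ordered alike if the layers are equal or at least two apart. For layers $l$ and $l+1$, they are ordered alike exactly when $s<s'$. This is a ladder, and Section B.1 applies.

**Case 2: every $f_{vv}$ is constant on $\{\pm1\}^2$.** Take a shortest path $v_1,\dots,v_r$ from an $a$-sensitive family to a $b$-sensitive family. On this path only $v_1$ is $a$-sensitive, only $v_r$ is $b$-sensitive, and distinct families are linked only if consecutive.

Let $H$ be a simple bipartite graph with vertices $1,\dots,V$ and edges $1,\dots,E$. A *site* is a pair $(a,b)$ such that vertex $a$ lies on edge $b$. We use $r+2$ classes of outcomes.

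- For each $i\le r$, class $i$ contains $v_i(a,b)$ for every site.
- The *vertex probes* come from a family $w$ for which $g=f_{v_1w}(\cdot,\beta)$ is nonconstant, with $\beta\ne0$. Choose $b^*$ beyond all other second parameters, on the side where $\operatorname{sgn}(b-b^*)=\beta$. For each vertex $a$, use $w(a,b^*)$ if $g(1)=g(-1)$, and $w(a+\frac12,b^*)$ otherwise.
- The *edge probes* are defined in the same way from the $b$-sensitivity of $v_r$, with the parameters interchanged.

Take $\psi=1-\delta$ on class 1 and $\psi=1$ elsewhere. The value of $f$ on two different members of this list is a constant determined by their classes, plus the following corrections.

1. **Classes $i<j\le r$.** The family $v_j$ is not $a$-sensitive and $v_i$ is not $b$-sensitive. So $f_{v_iv_j}$ is constant away from $(0,0)$. The only correction is some $c_i\ne0$, when $j=i+1$ and the sites coincide.
2. **Two sites in one class $i\le r$.** There can be a constant correction for a common vertex only if $i=1$, and for a common edge only if $i=r$.
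3. **A vertex probe and a site.** There is no correction for classes $i>1$. In class 1, the probe for $a$ has a fixed nonzero correction. It applies to the sites at vertex $a$ if $g(1)=g(-1)$, and to the sites at all vertices up to $a$ otherwise. Edge probes behave in the same way with class $r$.
4. **Two probes.** There is no correction. For probes of one kind this follows from symmetry. For probes of different kinds both signs are fixed.

The class constants contribute to $Q$ a quadratic form $q(M)$ in the $r+2$ class totals, together with squares of single variables. The corrections in item 2 contribute squares of single variables, squares of the class 1 sums at vertices, and squares of the class $r$ sums on edges.

Cancel the squares of single variables through the weights. Cancel $q$ by expanding $\omega^{-q(M)}$ in the $3^{r+2}$ characters of $M$. Each character can be absorbed into the weights. A constant number of calls to $Z(f)$ therefore evaluates the sum with these terms removed.

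In that sum, the probe variables occur only through item 3. Summing over them gives a factor $3^{V+E}$ and imposes two conditions:

- the class 1 variables sum to zero at every vertex;
- the two class $r$ variables sum to zero on every edge.

The remaining terms from item 2 now vanish.

On one edge, write $\xi_i$ and $\xi_i'$ for the variables at its two sites. Suppose the constraint $\xi'_{i+1}=\epsilon\xi_{i+1}$ holds, with $\epsilon=\pm1$. Summing over this pair gives
$$\sum_{\xi_{i+1}}\omega^{c_i\xi_{i+1}(\xi_i+\epsilon\xi_i')}=3\cdot\mathbf 1[\xi_i'=-\epsilon\xi_i].$$
Starting from $\xi_r'=-\xi_r$, we obtain $\xi_1'=(-1)^r\xi_1$.

The sum is thus $3^{V+rE}$ times the number of nonzero labelings of the sites that satisfy this relation and sum to zero at each vertex. For odd $r$, these are the nowhere-zero flows of $H$. For even $r$, they become the nowhere-zero flows after negating the labels on one side of the bipartition. ∎

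## C Detailed wins analysis for the permutation model

We prove Lemma 4. Here and in Appendix D we use the following observation.

> (C1) An integer polynomial whose coefficients are all smaller than a positive integer $\mu$ in absolute value vanishes at $\mu$ only if it is identically zero.

Indeed, $\mu$ would have to divide its lowest nonzero coefficient.

### C.1 The enlarged trial

Call the given patients the *core*. We may assume there are $\nu\ge3$ of them. Fix outcomes $z,z'$ with $u(z,z')=1$. Add $L=30\nu$ copies of $z'$ and $2\mu$ copies of $z$, where $\mu=3\cdot10^7\nu^4$. For integers $A,A'\in[10\nu,17\nu]$, query this trial with $m=\mu+A+A'$.

Call the core and the added copies of $z'$ the *rest*. Suppose $z$ beats $\alpha$ of the rest and loses to $\beta$ of them. In an assignment, let $\alpha_T$ and $\beta_T$ of these be treated, and let $\mu+i$ added copies of $z$ be treated. Then $|i|\le34\nu$. We have $W_T=a\mu+b$ and $W_C=a'\mu+b'$, where
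$$
\begin{aligned}
a&=\alpha-\alpha_T+\beta_T,& b&=i(\alpha-\alpha_T-\beta_T)+W_T^{\rm rest},\\
a'&=\beta-\beta_T+\alpha_T,& b'&=i(\beta-\beta_T-\alpha_T)+W_C^{\rm rest}.
\end{aligned}
$$
Every win within the rest involves a core patient, so there are at most $31\nu^2$ of them. Hence $|b|,|b'|\le1085\nu^2$. Also $a+a'=\alpha+\beta>0$ for every assignment, so $0/0$ does not occur.

### C.2 Reading wins from the ratio

Call an assignment *good* if $\alpha_T-\beta_T=A$. Equivalently, $a=\alpha-A$ and $a'=\beta+A$, both of which are positive.

Let $k_1$ be the sum of $u(z,x)$ over the treated core patients, and let $k_2$ be their number minus $k_1$. Then $-\nu\le k_1\le\nu$ and $0\le k_2\le2\nu$. A good assignment treats $A-k_1\in[9\nu,18\nu]$ added copies of $z'$, and has $i=A'-k_2\ge8\nu$. Therefore
$$b>0,\qquad b'\le-64\nu^2+31\nu^2<0 .$$

Take these values of $a,a'$ and any integers $b>0>b'$ within the stated bounds. The polynomials $aX+b$ and $a'X+b'$ have roots of opposite signs, so they are coprime.

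Suppose an arbitrary assignment has ratio $(a\mu+b)/(a'\mu+b')$. Cross-multiplication and (C1) show that its two polynomials are a common constant multiple of these two. The constant is 1, because $a+a'$ is the same for all assignments. So the assignment is good and has exactly these wins.

The oracle therefore gives the number of good assignments with each value of $(W_T,W_C)$.

### C.3 Removing the added patients

We now know
$$\sum_{\rm good}\omega^{-W_T}=\sum_{k_1,k_2}\binom{L}{A-k_1}\binom{2\mu}{\mu+A'-k_2}\,c(k_1,k_2).\tag{C2}$$
Here $c(k_1,k_2)$ sums $\omega^{-W_T}$ over core assignments with the given $(k_1,k_2)$, with $W_T$ counted in a good extension. It depends on $A$ and $A'$ only modulo 3.

Fix the two residues, and let each of $A,A'$ take $2\nu+1$ values with its residue. The interval $[10\nu,17\nu]$ contains enough such values. The matrix of (C2) is then a tensor product of two square matrices.

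After shifting indices, each has the form $\binom{S}{x-j}$, with $0\le j\le D=2\nu$ and $D+1$ distinct integers $x\in[D,S]$. In falling factorials,
$$\binom{S}{x-j}=\frac{S!}{x!\,(S-x+D)!}\;(x)_j\,(S-x+D)_{D-j}.$$
The polynomial $(x)_j(S-x+D)_{D-j}$ vanishes at $0,\dots,j-1$ but not at $j$. These polynomials thus form a basis of the polynomials of degree at most $D$, and both matrices are nonsingular.

We can therefore recover $c(k_1,k_2)$ with the residues chosen so that $(A,A')\equiv(k_1,k_2)$. The numbers of added copies of $z$ and $z'$ in each arm are then multiples of 3. So $W_T$ is congruent to the number of treatment wins within the core. Summing over $k_1+k_2=k$ proves the lemma. ∎

## D Detailed wins analysis for the bootstrap model

We prove Lemma 5. Call the given trial the core, and let its arms have sizes $m_0$ and $n_0$. Fix $z,z'$ with $u(z,z')=1$. Put
$$h=3(k+l+1),\qquad K=k+l+2h .$$
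Let $p$ be the least prime exceeding $K^2+m_0+n_0$. It has polynomial size, and $p>6K$. Put
$$\mu=3p^3,\qquad m=\mu+h+k,\qquad n=\mu+h+l .$$
Neither $m$ nor $n$ is divisible by $p$, and both are at most $p^4$.

### D.1 Isolating samples of a prescribed composition

For $Y=(Y_1,\dots,Y_4)$, form the following trial.

- The treatment arm has $Y_1$ copies of the core treatment arm and $Y_2$ copies of $z'$. Copies of $z$ fill it to size $m$.
- The control arm has $Y_3$ copies of the core control arm and $Y_4$ copies of $z$. Copies of $z'$ fill it to size $n$.

Fix a value $\rho$ of the statistic supplied by the oracle. The number of bootstrap samples with that value is the integer polynomial
$$G(Y)=\sum_{\kappa}N_\kappa Y^\kappa\,(m-m_0Y_1-Y_2)^{m-\kappa_1-\kappa_2}(n-n_0Y_3-Y_4)^{n-\kappa_3-\kappa_4}.\tag{D1}$$
Here $\kappa$ lists the numbers of draws from the four blocks indexed by $Y$. The integer $N_\kappa$ counts the samples with this composition and value $\rho$, without distinguishing the copies within a block or filler. It does not depend on $Y$. For $|\kappa|\le K$,
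$$0\le N_\kappa\le(mm_0)^{\kappa_1}m^{\kappa_2}(nn_0)^{\kappa_3}n^{\kappa_4}\le p^{5K}.$$

Query $Y=py$ for all $y\in\{0,\dots,6K\}^4$. The numbers of filler patients are positive for these choices. If $g_\kappa$ denotes the coefficient of $Y^\kappa$ in $G$, then
$$G(py)\equiv\sum_{|\kappa|\le6K}g_\kappa\,p^{|\kappa|}y^\kappa\pmod{p^{6K+1}}.$$
The Vandermonde matrix on $0,\dots,6K$ is invertible modulo every power of $p$. Interpolation therefore gives $g_\kappa$ modulo $p^{5K+1}$ whenever $|\kappa|\le K$.

By (D1), $g_\kappa$ equals $m^{m-\kappa_1-\kappa_2}n^{n-\kappa_3-\kappa_4}N_\kappa$, plus a known integer combination of the $N_{\kappa'}$ with $|\kappa'|<|\kappa|$. This triangular system is invertible modulo $p^{5K+1}$. The bound on $N_\kappa$ then determines it exactly.

Take $\kappa=(k,h,l,h)$, and divide $N_\kappa$ by
$$\frac{m!}{k!\,h!\,\mu!}\cdot\frac{n!}{l!\,h!\,\mu!}.$$
This counts the sequences of $k$ and $l$ core draws that give the value $\rho$ after a fixed supplement is added. The supplement is $\mu$ copies of $z$ and $h$ of $z'$ in treatment, and $\mu$ copies of $z'$ and $h$ of $z$ in control.

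Both $\mu$ and $h$ are multiples of 3, so the supplement does not change $W_T-W_C$ modulo 3. Summing over $\rho$ with the factor $\omega^\rho$ proves the lemma for the win difference.

### D.2 Reading wins from the ratio

In a supplemented sample,
$$W_T=\mu^2+a\mu+c,\qquad W_C=a'\mu+c',$$
where $0\le a,a'\le k+l$, $0\le c\le K^2$ and $h^2\le c'\le K^2$.

For any integers in these ranges, $X^2+aX+c$ and $a'X+c'$ are coprime. Indeed, either the second is a nonzero constant or its root is less than $-(k+l)$, and there the first is positive.

If two such quadruples give the same ratio, (C1) makes the cross-multiplied equation a polynomial identity, since its coefficients are at most $2K^4<\mu$ in absolute value. The numerators are monic quadratics, so coprimality forces the quadruples to agree.

Thus $\rho$ determines $W_T-W_C$, which we find by searching the polynomially many quadruples. This proves the lemma for the win ratio. ∎
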